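# From Velocity Error to Trajectory Error: Sharp Dimension Dependence for Probability Flows with Nondegenerate Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability velocity of a stochastic system can be learned from discrete observations, but training controls only its mean-square error under the true marginals. Converting this into a trajectory guarantee usually requires a Lipschitz bound on the unknown score or on the learned field. We remove both requirements for stochastic differential equations in $\mathbb R^d$ with a smooth Lipschitz drift and constant nondegenerate noise. The main tool is a moment form of Hamilton's matrix Harnack inequality, valid for non-gradient drifts and arbitrary initial laws.

Suppose the initial law has undergone one unit of diffusion, and fix the horizon and confidence level. Once the velocity error and sampling step are below inverse-polynomial thresholds, a Gaussian-smoothed Euler generator tracks the exact probability-flow trajectories with error linear in both. The velocity error is amplified by at most $\exp(O((\log d)^{1/3}))$ if the drift Jacobian has a bounded Frobenius–Lipschitz constant, and by at most $d^{O(1)}$ if that constant is polynomial in $d$. At unit horizon, both factors are optimal over all generators, up to constants in the exponent.

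**Keywords:** Probability flows, Continuous-time generation, Stochastic dynamical systems, Matrix Harnack inequality, High-dimensional stability

## 1 Introduction

Stochastic systems are often recorded as trajectories sampled on a time grid. One way to turn such data into a generative model is to learn the *probability velocity*, a field whose ordinary differential equation (ODE) has the same marginals as the underlying stochastic differential equation (SDE). Shang, Liu and Zhu (2026) introduced PhiBE-Flow for this purpose. It fits the velocity directly from increments, without estimating the drift, the diffusion or the score.

Their theory stops short of the generated trajectories. Their finite-sample theorem bounds a mean-square velocity error, and they point out that a trajectory bound does not follow from it. Their population trajectory bound carries a factor $e^{Kt}$, where $K$ involves the supremum of $\|\nabla^2\log\rho_t\|$ for the unknown density $\rho_t$.

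Both obstacles are real. Generated points can enter regions that the training loss does not see. Moreover, $K$ can be of order $d^{1/3}$ even when the first two derivatives of the drift obey dimension-free bounds (Proposition 1). The question is therefore whether a small training loss yields accurate trajectories, and what this costs in high dimension.

We answer it for smooth Lipschitz drifts and constant nondegenerate noise, with no reversibility, dissipativity or log-concavity assumption. Forward in physical time, trajectories separate only through the positive eigenvalues of the symmetrized velocity Jacobian. We show that these are small at typical points. Gaussian smoothing of the learned field then lets us evaluate every error term along the exact trajectory, whose law is known.

Let $M$ be the Lipschitz constant of the drift Jacobian in the Frobenius norm. Our contributions, for this class of SDEs, are:

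- **A matrix Harnack inequality in moments.** For any initial law, the largest eigenvalue of $-\nabla^2\log\rho_t$ typically exceeds $1/t$ by at most $O(\sqrt{\log(ed)\log(eM^2)})$, in normalized units (Theorem 1).
- **Trajectory guarantees from the training loss.** After one unit of initial diffusion, and below inverse-polynomial thresholds, the PhiBE-Flow excess risk controls whole generated trajectories. The learned field need only be measurable (Theorem 2). For bounded finite model classes that approximate the velocity, polynomially many samples suffice at a fixed horizon (Corollary 1).
- **A matching lower bound.** At unit horizon and for $1\le M\le d$, we determine the logarithm of the best possible amplification factor up to absolute constants (Theorem 3).

## 2 Related Work

### 2.1 Learning Probability Velocities

PhiBE-Flow builds on the short-time approximations of Zhu (2024). Related objectives were proposed by Boffi and Vanden-Eijnden (2024) and Jha et al. (2026). The marginal error bound of Jha et al. assumes a uniformly Lipschitz true velocity and a uniform bound on the velocity error. Yi, Balakrishnan and Mena (2026) obtain minimax rates for estimating smooth gradient velocities from snapshots or deterministic trajectories. We study the step after estimation, and derive the required regularity of the velocity from the SDE.

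### 2.2 Stability of Deterministic Generators

Guarantees for ODE samplers typically assume regularity of the learned field (Benton, Deligiannidis and Doucet, 2024; Huang, Huang and Lin, 2024) or add Langevin corrections (Chen et al., 2023). Zhou (2026) shows that small velocity errors alone need not give Wasserstein convergence. Cont (2026) also emphasizes the gap between training error and flow stability. Chewi, Pooladian and Zhang (2025) and Chewi, Eichinger and Pooladian (2026) study the stability of the reverse Ornstein–Uhlenbeck flow map with respect to its target.

Our setting is the forward flow of a nonlinear SDE. Controlling flows by maximal functions is an idea of Crippa and De Lellis (2008). We use a Gaussian maximal function whose norm does not grow with dimension.

### 2.3 Log-Hessian Estimates

For the heat equation, Hamilton's (1993) inequality reads $-\nabla^2\log\rho_t\preceq I/t$. Gozlan et al. (2019) and Chaintron, Conforti and Eichinger (2025, Theorem 1.8) give versions for gradient drifts $-\nabla U$. These pointwise estimates are the closest predecessors of Theorem 1. They require a Hessian bound on $|\nabla U|^2-\Delta U$, which involves third derivatives of the drift and can grow polynomially with $d$. Under our assumptions, polynomial growth is unavoidable in any pointwise estimate, so we work with moments.

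Our proof starts from the path-shift formula of Driver (1997) and Wang (2014). It also uses a martingale form of the noncommutative Khintchine inequality (Lust-Piquard, 1986).

## 3 Method

### 3.1 Problem Setting

Consider
$$
dX_t=b(X_t)\,dt+dW_t,\qquad X_0\sim\mu_0, \tag{1}
$$
in $\mathbb R^d$, and let $\rho_t$ be the density of $X_t$. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of tensors, and $\|\cdot\|$ for the operator norm of matrices. For a random scalar, vector or matrix $Y$, let $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Jacobians are $(\nabla b)_{kj}=\partial_jb^k$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Assumption 1 (Drift).** The drift is smooth, its derivatives of each positive order are bounded, and for some $M\ge1$,
$$
\|\nabla b(x)\|\le1,\qquad |\nabla b(x)-\nabla b(y)|\le M|x-y|.
$$

Unit noise and unit Lipschitz constant are normalizations. If the noise is $\sigma\,dW_t$ with $\sigma$ constant and invertible, take $L\ge\sup\|\sigma^{-1}(\nabla b)\sigma\|$, $L>0$, and consider $\sqrt L\,\sigma^{-1}X_{t/L}$. For gradient drifts, the second condition is the strong Hessian–Lipschitz condition of Chen and Gatmiry (2023).

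The constant $M$ is often dimension-free. For $b(x)=A_2\phi(A_1x)$ with a coordinatewise activation $\phi$, the second condition holds with $\|A_2\|\|A_1\|^2\sup|\phi''|$. In general it holds with $d^{3/2}\sup|\partial_i\partial_jb^k|$.

**Assumption 2 (Initial law and size).** The law $\mu_0$ is obtained from some probability law by running either (1) or Brownian motion for one unit of time. A number $B\ge\max\{2,d,M\}$ bounds all third partial derivatives of the components of $b$, and $\|b(X_t)\|_8\le B$ for $0\le t\le T$.

The condition on $\mu_0$ holds for stationary data, after a unit burn-in, and for Gaussian laws with covariance at least $I$.

### 3.2 Probability-Flow Formulation

The probability velocity and its flow are
$$
v_t=b-\tfrac12\nabla\log\rho_t,\qquad \dot x_t=v_t(x_t),\qquad x_0\sim\mu_0. \tag{2}
$$
Under Assumptions 1 and 2, the solution $x_t=\Phi_t(x_0)$ exists on $[0,T]$ almost surely and has density $\rho_t$ (Appendix A.3). These are the trajectories to be generated.

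### 3.3 Objective and Smoothed Generator

We observe $N$ independent trajectories of (1) at times $t_j=jh$, $0\le j\le n$, where $nh=T$ and $h\le1$. Put $D_j=X_{t_{j+1}}-X_{t_j}$. For fields $u=(u_0,\dots,u_{n-1})$, the PhiBE-Flow objective is
$$
\mathcal J(u)=\frac1n\sum_{j<n}\mathbb E\Big[|u_j(X_{t_j})|^2-\frac2h\,u_j(X_{t_j})\cdot D_j-\frac1h\,D_j^\top\nabla u_j(X_{t_j})D_j\Big].
$$
Its empirical version $\mathcal J_N$ averages over the observed trajectories. Define
$$
\widehat b(x)=\tfrac1h\mathbb E[D_0\mid X_0=x],\qquad \widehat\Sigma(x)=\tfrac1h\mathbb E[D_0D_0^\top\mid X_0=x],
$$
$$
\widehat v_j=\widehat b-\tfrac12\widehat\Sigma\nabla\log\rho_{t_j}-\tfrac12\nabla\cdot\widehat\Sigma,\qquad
\mathcal E(u)^2=\frac1n\sum_{j<n}\|u_j-\widehat v_j\|_{L^2(\rho_{t_j})}^2 .
$$
For bounded $C^1$ fields with bounded Jacobians, integration by parts gives
$$
\mathcal J(u)=\mathcal E(u)^2-\mathcal E(0)^2 \tag{3}
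$$
(Shang, Liu and Zhu, 2026, Appendix A.1). Thus $\mathcal E(u)^2$ is the excess risk. Its definition makes sense for all measurable fields.

We leave training unchanged and smooth the field during generation. Let $S_rf(y)=\mathbb Ef(y+rZ)$, with $Z$ standard Gaussian. Starting from $\widehat x_0=x_0$, iterate
$$
\widehat x_{t_{j+1}}=\widehat x_{t_j}+h\,U_j(\widehat x_{t_j}) \tag{4}
$$
and interpolate linearly. Here either
$$
U_j=S_ru_j\qquad\text{or}\qquad U_j(y)=\tfrac12\big[u_j(y+rZ_j)+u_j(y-rZ_j)\big],
$$
with fresh independent standard Gaussians $Z_j$. The first generator is deterministic. The second uses two evaluations of the learned field per step. Our upper bounds hold for both.

## 4 Theoretical Guarantees

The dependence on dimension is described by one function. For $p,M\ge1$, set
$$
\Gamma(p,M)=
\begin{cases}
(M^2p)^{1/3},& M^2\le\sqrt p,\\[2pt]
\sqrt{p\,\log\!\big(eM^2/\sqrt p\big)},& M^2>\sqrt p.
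\end{cases}
$$
As functions of $p$, $\Gamma$ is nondecreasing and $\Gamma/\sqrt p$ is nonincreasing. Also,
$$
p^{1/3}\le\Gamma(p,M)\le\sqrt{p\log(eM^2)}\le p+\log M. \tag{5}
$$

### 4.1 Log-Hessian Bound

**Theorem 1 (Matrix Harnack inequality in moments).** *Under Assumption 1, for every initial law, every $t>0$ and every $p\ge\log(ed)$,*
$$
\Big\|\Big(\lambda_{\max}\big(-\nabla^2\log\rho_t(X_t)\big)-\frac1t\Big)_+\Big\|_p\le C\,\Gamma(p,M).
$$

The proof is in Appendices A.1 and A.2. A path shift bounds the log-Hessian by the conditional mean of a matrix martingale with integrand $\nabla^2b$. Estimating that martingale directly gives $(M^2p)^{1/3}$.

To obtain logarithmic dependence on $M$, we move the integrand to later times without changing the conditional mean. A second path shift then removes one derivative from $b$. Its cost involves only the square root of the quantity being estimated, so the estimate closes.

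### 4.2 Trajectory Convergence

**Theorem 2 (Trajectory error from excess risk).** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2 hold. Let $u$ be any sequence of measurable fields, $r>0$ and $\delta\in(0,1)$. Put*
$$
\kappa=\exp\!\Big(C_0T\,\Gamma\big(\log(ed/\delta),M\big)\Big),\qquad
\eta=\frac\kappa\delta\Big(\mathcal E(u)+B^{C_0}(h+r^2)\Big).
$$
*If $\eta\le r$, then the generator (4) satisfies*
$$
\mathbb P\Big(\sup_{0\le t\le T}|\widehat x_t-x_t|\le\eta\Big)\ge1-\delta .
$$

The proof is in Appendix A.4. To choose $r$, suppose that
$$
\mathcal E(u)+B^{C_0}h\le\varepsilon\le\frac{\delta^2}{4\kappa^2B^{C_0}}.
$$
Then $r=(\varepsilon/B^{C_0})^{1/2}$ is admissible, and with probability at least $1-\delta$,
$$
\sup_{t\le T}|\widehat x_t-x_t|\le\frac{2\kappa}{\delta}\,\varepsilon . \tag{6}
$$
Thus the velocity rate transfers to trajectories with no loss of exponent. By (5), $\kappa\le(edM/\delta)^{C_0T}$. For fixed $M,T,\delta$, we have $\kappa=\exp(O((\log d)^{1/3}))$.

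**Remark.** Without smoothing, no such bound holds for measurable fields. An arbitrarily small uniform change of $u_0$ makes the first Euler step land on a fine lattice. One can then change $u_1$ arbitrarily on that lattice without affecting $\mathcal E(u)$.

### 4.3 Overall Convergence

Any bound on $\mathcal E$ can be inserted into Theorem 2, including the linear-basis bound of Shang, Liu and Zhu. The next statement also covers networks with all layers trained and weights stored at finite precision.

**Corollary 1 (Overall convergence).** *Suppose Assumptions 1 and 2 hold. Let $\mathcal U$ be a finite class of sequences of $C^1$ fields with $|u_j|\le B$ and $\|\nabla u_j\|\le B$. Let $\widehat u$ minimize $\mathcal J_N$ over $\mathcal U$. Fix $\delta\in(0,1)$ and $0<r\le\delta/(4\kappa B^{C_0})$, and put $\varepsilon_*=\delta r/(4\kappa)$. If*
$$
\min_{u\in\mathcal U}\mathcal E(u)\le\varepsilon_*,\qquad h\le\frac{\varepsilon_*}{B^{C_0}},\qquad N\ge\frac{B^{C_0}\log(2|\mathcal U|)}{h\,\delta^2\varepsilon_*^4},
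$$
*then (4), run with $\widehat u$ from a fresh initial point, satisfies $\sup_{t\le T}|\widehat x_t-x_t|\le r$ with probability at least $1-2\delta$.*

The proof is in Appendix A.5. For fixed $T$, one can take $1/h$ and $N$ polynomial in $B$, $1/r$, $1/\delta$ and $\log|\mathcal U|$.

## 5 Lower Bounds

We now construct systems with identical marginals and nearly identical velocities whose trajectories separate at the rate allowed by Theorem 2.

**Theorem 3 (Sharpness).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $1\le M\le d$ and $\Gamma=\Gamma(\log d,M)$. There exist a smooth density $\rho$ on $\mathbb R^d$ and drifts $b^\varepsilon$, indexed by all sufficiently small $\varepsilon\ge0$, each having $\rho$ as a stationary density. They satisfy Assumptions 1 and 2 with $\mu_0=\rho$ and a common $B$. For $X\sim\rho$, their velocities and flows satisfy*
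$$
\|v^\varepsilon-v^0\|_{L^2(\rho)}=\varepsilon,\qquad
\mathbb P\Big(|\Phi_1^\varepsilon(X)-\Phi_1^0(X)|\ge e^{c\Gamma}\varepsilon\Big)\ge\frac34 .
$$
*Moreover, $\lambda_{\max}(-\nabla^2\log\rho(X))\ge c\Gamma$ with probability at least $3/4$.*

The last assertion shows that Theorem 1 is sharp at $p=\log(ed)$.

The first assertion applies to every generator. The field $v^0$ is $\varepsilon$-accurate for both systems, and a generator given $v^0$, $\rho$ and $X$ cannot distinguish them. For one of the two, its error at time one is at least $\frac12e^{c\Gamma}\varepsilon$ with probability at least $3/8$.

Conversely, for small $\varepsilon$ and sufficiently small $h$, (6) gives error at most $e^{C\Gamma}\varepsilon$ with probability at least $3/4$. For $1\le M\le d$, the optimal worst-case amplification of small velocity errors at unit horizon is therefore
$$
\exp\big(\Theta(\Gamma(\log d,M))\big).
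$$
This equals $\exp(\Theta((\log d)^{1/3}))$ for fixed $M$, and $d^{\Theta(\sqrt\gamma)}$ for $M=d^\gamma$ with fixed $\gamma\in(0,1]$.

Uniform Lipschitz constants are much larger.

**Proposition 1 (Uniform bounds).** *For each $d\ge2$, there is a stationary system satisfying Assumption 1 with $M=1$ such that*
$$
\lambda_{\max}(-\nabla^2\log\rho(0))\ge cd^{1/3},\qquad \|\nabla\Phi_1(0)\|\ge\exp(cd^{1/3}).
$$

Both results are proved in Appendix B.

## 6 Conclusion

For smooth Lipschitz SDEs with constant nondegenerate noise and a diffused initial law, a sufficiently small PhiBE-Flow excess risk and sampling step yield accurate trajectories after Gaussian smoothing. The amplification factor is governed by a one-sided log-Hessian bound at typical points. At unit horizon and for $M\le d$, its dependence on dimension is optimal up to constants in the exponent.

**Limitations and Future Work.** We do not treat state-dependent or degenerate noise, so the pendulum and Navier–Stokes experiments of Shang, Liu and Zhu lie outside our assumptions. The polynomial thresholds are not optimized, and Corollary 1 assumes an adequate model class and exact minimization. The lower bound concerns error amplification rather than sample complexity. The optimal dependence on $T$, and on $M$ when $M>d$, is left open.

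## Appendix A: Assumptions and Proofs

### A.1 Conventions and Shift Identities

In A.1 and A.2 the initial law is arbitrary, and $s,u,t$ denote times. We allow the drift $b_s$ to vanish on an initial time interval and equal $b$ afterwards. Under Assumption 2, the results then apply to the process started at time $-1$.

We use classical parabolic regularity (Bogachev et al., 2015). After the starting time, $\rho_t$ is positive and smooth in space, with jointly continuous spatial derivatives. Also, for $f\in C_c^\infty$, the function $\mathbb E[f(X_t)\mid X_s=x]$ solves the backward equation. Its spatial derivatives are bounded, as one sees by differentiating the stochastic flow.

For a tuple $G=(G^1,\dots,G^d)$ of symmetric matrices, a vector $y$ and a matrix $A$, define
$$
\|G\|^2=\sup_{|\theta|=1}\sum_k|G^k\theta|^2=\Big\|\sum_k(G^k)^2\Big\|,\qquad G\cdot y=\sum_kG^ky_k,\qquad (AG)^k=\sum_lA_{kl}G^l .
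$$
The matrices $(AG)^k$ are symmetric, $\|AG\|\le\|A\|\|G\|$, and $(AG)\cdot y=G\cdot A^\top y$. Put
$$
A_s=\nabla b_s(X_s),\qquad G_s=\big(\nabla^2b_s^k(X_s)\big)_k,\qquad \mathcal N(g)=\int g_s\,G_s\cdot dW_s
$$
for bounded deterministic $g$ of compact support. Assumption 1 gives $\|A_s\|\le1$ and $\|G_s\|\le M$.

Let $w:[0,t]\to[0,1]$ be continuous and piecewise linear, with $w_0=0$. For $z\in\mathbb R^d$, set
$$
\gamma_s^z=b_s(X_s+w_sz)-b_s(X_s)-\dot w_sz,\qquad
R^z=\exp\Big(\int_0^t\gamma^z\cdot dW-\frac12\int_0^t|\gamma^z|^2ds\Big).
$$
The process $\gamma^z$ is bounded. By Girsanov's theorem, $X+wz$ solves the original SDE under $R^z\,d\mathbb P$. Hence, for bounded or nonnegative path functionals $F$,
$$
\mathbb E[F(X)R^z]=\mathbb E\,F(X-wz). \tag{7}
$$
The $z$-derivatives of $\gamma^z$ are bounded, so $z\mapsto R^z$ is smooth in every $L^q$, $q<\infty$. At $z=0$,
$$
\nabla R=\xi,\qquad \nabla^2R=\xi\xi^\top-Q+\mathcal N(w^2), \tag{8}
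$$
where $w^2$ is extended by zero and
$$
\xi=\int_0^t(w_sA_s-\dot w_sI)^\top dW_s,\qquad Q=\int_0^t(w_sA_s-\dot w_sI)^\top(w_sA_s-\dot w_sI)\,ds .
$$
A linear piece of $w$ between the values $0$ and $1$, of length $\tau\le1$, contributes at most $\tau(1+1/\tau)^2\le1/\tau+3$ to $\|Q\|$.

**Lemma 1 (Two shifts).**

*(a) Let $0<\tau\le\min\{t,1\}$. Let $w$ vanish until $t-\tau$ and rise linearly to $w_t=1$. Then*
$$
\lambda_{\max}\big(-\nabla^2\log\rho_t(X_t)\big)\le\frac1\tau+3+\big\|\mathbb E[\mathcal N(w^2)\mid X_t]\big\| .
$$

*(b) Let $0<s<u\le s+\frac12$. Let $w$ vanish until $(2s-u)_+$, rise linearly to $w_s=1$, and fall linearly to $w_u=0$. Then*
$$
\big\|\mathbb E[G_s\mid X_u]\big\|^2\le\frac5{u-s}+\frac1s+\big\|\mathbb E[\mathcal N(w^2)\mid X_u]\big\| .
$$

*Proof.* (a) Take $F=f(X_t)$ in (7), with $f\in C_c^\infty$, and differentiate in $z$. For every multi-index $\alpha$,
$$
\frac{\partial^\alpha\rho_t}{\rho_t}(X_t)=\mathbb E\big[\partial_z^\alpha R^z|_{z=0}\mid X_t\big]. \tag{9}
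$$
Together with (8), this gives
$$
-\nabla^2\log\rho_t(X_t)=\mathbb E[Q-\mathcal N(w^2)\mid X_t]-\operatorname{Cov}(\xi\mid X_t).
$$
The covariance is positive semidefinite, and $\|Q\|\le1/\tau+3$.

(b) Use (7) on $[0,u]$. This shift leaves $X_u$ fixed. Differentiating twice with $F=\phi(X_u)$, and once with $F=f(X_s)\phi(X_u)$, gives
$$
\mathbb E[\xi\xi^\top\mid X_u]=\mathbb E[Q-\mathcal N(w^2)\mid X_u],\qquad
\mathbb E[\nabla f(X_s)\mid X_u]=-\mathbb E[f(X_s)\xi\mid X_u].
$$
Fix a unit vector $\theta$, and apply the second identity to $f_k=\partial_\theta b_s^k$. We have $\nabla f_k(X_s)=G_s^k\theta$ and $\sum_kf_k^2\le1$. Conditional Cauchy–Schwarz gives
$$
\sum_k\big|\mathbb E[G_s^k\mid X_u]\theta\big|^2
\le\big\|\mathbb E[\xi\xi^\top\mid X_u]\big\|\sum_k\mathbb E[f_k(X_s)^2\mid X_u]
\le\big\|\mathbb E[\xi\xi^\top\mid X_u]\big\| .
$$
Take the supremum over a countable dense set of $\theta$. The two linear pieces have lengths $\min\{s,u-s\}$ and $u-s$. Therefore $\|Q\|\le2/(u-s)+1/s+6\le5/(u-s)+1/s$. ∎

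### A.2 Proof of the Log-Hessian Bound

The following form of the noncommutative Khintchine inequality is standard. We include its proof.

**Lemma 2.** *Let $p\ge\log d$ be a positive even integer, and let $H_s$ be a bounded predictable tuple of symmetric matrices. Then*
$$
\Big\|\int_0^tH_s\cdot dW_s\Big\|_p\le e\sqrt p\,\Big(\int_0^t\|H_s\|_p^2\,ds\Big)^{1/2}.
$$

*Proof.* Let $V_s=\int_0^sH\cdot dW$ and $y(s)=\mathbb E\operatorname{tr}V_s^p$. If $i+j=p-2$, diagonalizing $V$ and applying the weighted arithmetic–geometric mean inequality gives
$$
\operatorname{tr}(V^iH^kV^jH^k)\le\operatorname{tr}\big(V^{p-2}(H^k)^2\big).
$$
Itô's formula and Hölder's inequality then yield
$$
y'\le\frac{p^2}2\,\mathbb E\big[\|H_s\|^2\operatorname{tr}V_s^{p-2}\big]\le\frac{p^2}2\,d^{2/p}\|H_s\|_p^2\,y^{1-2/p}.
$$
Hence $y(t)^{2/p}\le p\,d^{2/p}\int_0^t\|H_s\|_p^2ds$. Finally, $\|V\|^p\le\operatorname{tr}V^p$ and $d^{1/p}\le e$. ∎

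**Lemma 3 (Moving the integrand forward).** *Let $|g|\le1$ be supported in $[0,t]$. Put $\ell_s=(t-s)/2$ and*
$$
\widetilde G_u=\int_{(2u-t)_+}^u g_s\Big[\frac1{\ell_s}I+\Big(1-\frac{u-s}{\ell_s}\Big)A_u\Big]\mathbb E[G_s\mid X_u]\,ds .
$$
*Then*
$$
\mathbb E[\mathcal N(g)\mid X_t]=\mathbb E\Big[\int_0^t\widetilde G_u\cdot dW_u\,\Big|\,X_t\Big].
$$

*Proof.* We use jointly measurable versions of the conditional means, so that $\widetilde G_u$ is a function of $(u,X_u)$. It is bounded, because $\ell_s\ge(t-u)/2$ and the integration interval has length at most $t-u$.

Fix $f\in C_c^\infty$. Let $f_s(x)=\mathbb E[f(X_t)\mid X_s=x]$ and $Y_s=\nabla f_s(X_s)$. The backward equation and its gradient give
$$
f(X_t)=f_0(X_0)+\int_0^tY_s\cdot dW_s,\qquad dY_s=-A_s^\top Y_s\,ds+\nabla^2f_s(X_s)\,dW_s .
$$
For $u>s$, it follows that $\frac d{du}\mathbb E[G_s\cdot Y_u]=-\mathbb E[(A_uG_s)\cdot Y_u]$. Integrate the derivative of $(1-\frac{u-s}{\ell_s})\,\mathbb E[G_s\cdot Y_u]$ over $[s,s+\ell_s]$ to obtain
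$$
\mathbb E[G_s\cdot Y_s]=\int_s^{s+\ell_s}\mathbb E\Big[\Big(\Big[\frac1{\ell_s}I+\Big(1-\frac{u-s}{\ell_s}\Big)A_u\Big]G_s\Big)\cdot Y_u\Big]du .
$$
Both $A_u$ and $Y_u$ are functions of $X_u$, so on the right we may replace $G_s$ by $\mathbb E[G_s\mid X_u]$. The condition $u\le s+\ell_s$ is equivalent to $s\ge2u-t$. By Itô's isometry and Fubini's theorem,
$$
\mathbb E[f(X_t)\mathcal N(g)]=\int_0^tg_s\,\mathbb E[G_s\cdot Y_s]\,ds=\int_0^t\mathbb E[\widetilde G_u\cdot Y_u]\,du=\mathbb E\Big[f(X_t)\int_0^t\widetilde G_u\cdot dW_u\Big].
$$
Since $f$ is arbitrary, the claim follows. ∎

*Proof of Theorem 1.* The interval $[p,2p]$ contains an even integer, and $\Gamma(2p,M)\le\sqrt2\,\Gamma(p,M)$. We may therefore assume that $p$ is even. Write $\Gamma=\Gamma(p,M)$.

For $\tau\le1$, define
$$
K_*=\sup_{t,g}\big\|\mathbb E[\mathcal N(g)\mid X_t]\big\|_p,
$$
where $t>0$ and $|g|\le1$ is supported in $[(t-\tau)_+,t]$. Conditional expectation contracts $L^p$, so Lemma 2 gives
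$$
K_*\le eM\sqrt{p\tau}<\infty. \tag{10}
$$
By Lemma 1(a), with window $\min\{t,\tau\}$, the left side of Theorem 1 is at most $1/\tau+3+K_*$.

If $M^2\le\sqrt p$, take $\tau=1/\Gamma$. Then (10) gives $K_*\le e\Gamma$, which finishes this case.

If $M^2>\sqrt p$, take $\tau=p^{-1/2}$ and $\tau_1=M^{-2}<\tau$. Fix $t$ and $g$ as in the definition of $K_*$. By Lemma 2, the part of $g$ on $(t-\tau_1,t]$ contributes at most $eM\sqrt{p\tau_1}=e\sqrt p$.

Apply Lemma 3 to the remaining part. Every pair $(s,u)$ that contributes satisfies
$$
\tau_1/2\le t-u\le\tau,\qquad u-s\le\tau/2 .
$$
The function $w$ of Lemma 1(b) is thus supported in $[(u-\tau)_+,u]$, and $(u,w^2)$ is admissible in the definition of $K_*$. Consequently,
$$
\big\|\mathbb E[G_s\mid X_u]\big\|_p\le\sqrt{\frac5{u-s}}+\frac1{\sqrt s}+\sqrt{K_*}.
$$
The matrix in brackets in Lemma 3 has norm at most $3/(t-u)$. Integrating over an $s$-interval of length at most $t-u$ gives
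$$
\|\widetilde G_u\|_p\le\frac{20}{\sqrt{t-u}}+3\sqrt{K_*}.
$$
Apply Lemma 2 on $\tau_1/2\le t-u\le\tau$, and take the supremum over $t$ and $g$:
$$
K_*\le C\sqrt{p\log(e\tau/\tau_1)}+C\sqrt{p\tau K_*}=C\Gamma+Cp^{1/4}\sqrt{K_*}.
$$
Since $K_*$ is finite, $K_*\le C\Gamma+C\sqrt p$. In this case $1/\tau=\sqrt p\le\Gamma$, which completes the proof. ∎

### A.3 Moment Bounds and a Maximal Inequality

For the rest of Appendix A, Assumptions 1 and 2 hold and $t\in[0,T]$. Norms of functions are taken in $L^q(\rho_t)$. We use (7) with $w$ rising linearly from $0$ to $1$ on $[t-1,t]$, so that $|\gamma^z|\le2|z|$.

**Lemma 4 (Polynomial bounds).** *For $q\ge1$,*
$$
\big\||\nabla\log\rho_t|+|\nabla v_t|+|\nabla^2v_t|\big\|_q\le(Bq)^C .
$$
*The flow (2) exists almost surely, $x_t$ has density $\rho_t$, and*
$$
\mathbb E|\ddot x_t|\le B^C,\qquad \|\widehat v_j-v_{t_j}\|_{L^2(\rho_{t_j})}\le B^Ch .
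$$

*Proof.* Each derivative of $\log R^z$ at $0$ of order one, two or three is a sum of a stochastic integral and an ordinary integral over unit time. Their integrands are bounded by $B^C$. By the Burkholder–Davis–Gundy inequality, their $L^q$ norms are at most $(Bq)^C$.

The derivatives of $R^z$ at $0$, up to order three, are polynomials of degree at most three in these variables. Likewise, those of $\log\rho_t$ are such polynomials in the ratios (9). Hölder's inequality and $B\ge d$ give the first bound.

The Fokker–Planck equation reads $\partial_t\rho+\nabla\cdot(\rho v)=0$. The field $v$ is locally bounded and locally Lipschitz in space, uniformly on $[0,T]$, and $\int_0^T\|v_t\|_1dt<\infty$. Under these conditions, Ambrosio, Gigli and Savaré (2008, Proposition 8.1.8) show that the flow exists on $[0,T]$ for $\mu_0$-almost every point and transports $\mu_0$ to $\rho_t$.

Taking the gradient of $\partial_t\log\rho+v\cdot\nabla\log\rho=-\nabla\cdot v$ gives
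$$
\ddot x_t=\Big[(\nabla b)v_t+\tfrac12\nabla(\nabla\cdot v_t)+\tfrac12(\nabla v_t)^\top\nabla\log\rho_t\Big](x_t).
$$
Hence $\mathbb E|\ddot x_t|\le B^C$.

Finally, let $X^x$ solve (1) from $x$, and let $\mathcal L=b\cdot\nabla+\frac12\Delta$. Two applications of Itô's formula give
$$
\widehat b(x)-b(x)=\frac1h\int_0^h(h-s)\,\mathbb E\,\mathcal Lb(X_s^x)\,ds,\qquad
\widehat\Sigma(x)-I=\frac1h\int_0^h(h-s)\,\mathbb E[\Xi_s+\Xi_s^\top]\,ds,
$$
where $\Xi_s=bb^\top+(X_s^x-x)(\mathcal Lb)^\top+(\nabla b)^\top$, with coefficients evaluated at $X_s^x$. For $s\le1$, Grönwall's inequality gives
$$
\|\nabla_xX_s^x\|\le e,\qquad \|X_s^x-x\|_2+\|b(X_s^x)\|_2\le C\big(|b(x)|+\sqrt d\big).
$$
Also $|\mathcal Lb|+|\nabla\mathcal Lb|\le B^C(1+|b|)$. Differentiating under the expectation, we obtain
$$
|\widehat b-b|+|\widehat\Sigma-I|+|\nabla\widehat\Sigma|\le B^Ch\,(1+|b|^2).
$$
The last claim follows from Hölder's inequality, $\|b\|_8\le B$ and $\|\nabla\log\rho_t\|_4\le B^C$. ∎

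**Lemma 5 (Maximal inequality).** *Let $0<r\le1/(4\sqrt d)$ and $f^*(x)=\sup_{|y-x|\le r}S_r|f|(y)$. Then $\|f^*\|_q\le5\|f\|_{2q}$ for all $q\ge1$.*

*Proof.* Jensen's inequality gives $(f^*)^q\le(|f|^q)^*$, so it suffices to treat $q=1$. If $|y-x|\le r$, the likelihood ratio of $y+rZ$ with respect to $x+rZ$ has $L^3$ norm $\exp(|y-x|^2/r^2)\le e$. Therefore
$$
f^*\le e\,\big(S_r|f|^{3/2}\big)^{2/3}.
$$
Since $|\gamma^z|\le2|z|$, we have $\|R^z\|_4\le e^{6|z|^2}$. By (7) and Hölder's inequality,
$$
\mathbb E|f|^{3/2}(X_t+z)\le e^{6|z|^2}\|f\|_2^{3/2}.
$$
Average over $z=rZ$, using $\mathbb Ee^{6r^2|Z|^2}=(1-12r^2)^{-d/2}\le2$. This gives $\|f^*\|_1\le2^{2/3}e\|f\|_2\le5\|f\|_2$. ∎

### A.4 Proof of the Trajectory Convergence

*Proof of Theorem 2.* The constants $C$ below do not depend on $C_0$, which is chosen last. Put $p=\log(ed/\delta)$ and $\Gamma=\Gamma(p,M)$. The condition $\eta\le r$ implies
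$$
r\le B^{-C_0},\qquad h\le\delta B^{-C_0}. \tag{11}
$$
In particular, Lemma 5 applies when $C_0\ge3$. Together with Lemma 4, its proof supplies the integrability needed to differentiate the Gaussian averages below.

Abbreviate $v_{t_j},x_{t_j},\widehat x_{t_j}$ to $v_j,x_j,\widehat x_j$, and let $y_j=\widehat x_j-x_j$. Then $y_0=0$ and
$$
y_{j+1}=(I+hP_j)y_j+\zeta_j,\qquad P_j=\int_0^1(S_r\nabla v_j)(x_j+\theta y_j)\,d\theta, \tag{12}
$$
where
$$
\zeta_j=h(U_j-S_rv_j)(\widehat x_j)+h(S_rv_j-v_j)(x_j)-\big(x_{j+1}-x_j-hv_j(x_j)\big).
$$

**Growth.** Let $m_j=\lambda_{\max}\big(\frac12(\nabla v_j+\nabla v_j^\top)\big)_+$. We have $\nabla v_j=\nabla b-\frac12\nabla^2\log\rho_{t_j}$, and the process has run for at least one unit of time. Theorem 1 therefore gives $\|m_j\|_{2p}\le C\Gamma$.

The largest eigenvalue is a convex function of a symmetric matrix. On $\{|y_j|\le r\}$, it follows that
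$$
\|I+hP_j\|^2\le1+2h\Lambda_j\le e^{2h\Lambda_j},\qquad
\Lambda_j=m_j^*(x_j)+\frac h2\big(|\nabla v_j|^*(x_j)\big)^2 .
$$
The variable $\Lambda_j$ depends only on the exact trajectory. Lemmas 4 and 5 give
$$
\|\Lambda_j\|_p\le C\Gamma+h(Bp)^C .
$$
Any fixed power of $p$ is at most a constant times $e^p=ed/\delta$. By (11), the last term is thus bounded by an absolute constant once $C_0$ is large. Minkowski's and Markov's inequalities give
$$
\mathbb P\Big(h\sum_{j<n}\Lambda_j>CT\Gamma\Big)\le e^{-p}\le\frac\delta2. \tag{13}
$$

**Local errors.** For fixed $y$, the function $V(Z)=\frac12[v_j(y+rZ)+v_j(y-rZ)]$ has mean $S_rv_j(y)$. It is even, so its gradient has mean zero. The Gaussian $L^1$ Poincaré inequality states that $\mathbb E|f(Z)-\mathbb Ef(Z)|\le\sqrt{\pi/2}\,\mathbb E|\nabla f(Z)|$ (Pisier, 1986). Applying it to the components of $V$ and then to their derivatives gives
$$
\mathbb E|V(Z)-S_rv_j(y)|\le B^Cr^2\,S_r|\nabla^2v_j|(y).
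$$
Consequently, for either generator and on $\{|y_j|\le r\}$,
$$
\mathbb E\big[\,|(U_j-S_rv_j)(\widehat x_j)|\ \big|\ x_0,Z_0,\dots,Z_{j-1}\big]\le|u_j-v_j|^*(x_j)+B^Cr^2|\nabla^2v_j|^*(x_j).
$$
Next, $S_rv_j-v_j=\int_0^rs\,S_s\Delta v_j\,ds$. By Lemmas 4 and 5, its $L^1(\rho_{t_j})$ norm is at most $B^Cr^2$. The last term of $\zeta_j$ has norm at most $h\int_{t_j}^{t_{j+1}}|\ddot x_t|\,dt$.

Define
$$
F=h\int_0^T|\ddot x_t|\,dt+\sum_{j<n}|\zeta_j|\,\mathbf 1_{\{|y_j|\le r\}} .
$$
By Cauchy–Schwarz and Lemma 4, $h\sum_j\|u_j-v_j\|_{L^2(\rho_{t_j})}\le T(\mathcal E(u)+B^Ch)$. Combining these bounds with Lemma 5 gives
$$
\mathbb EF\le CT\big(\mathcal E(u)+B^C(h+r^2)\big). \tag{14}
$$

**Induction.** Use (13), (14) and Markov's inequality, and absorb the factor $CT$ into the exponential. For $C_0$ large, with probability at least $1-\delta$,
$$
e^{h\sum_j\Lambda_j}F\le\eta .
$$
Work on this event. If $|y_i|\le r$ for all $i\le j$, then (12) gives
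$$
|y_{j+1}|\le e^{h\sum_i\Lambda_i}\sum_{i\le j}|\zeta_i|\le\eta\le r .
$$
By induction, this holds for every $j<n$. The linear interpolant of the exact trajectory differs from it by at most $h\int_0^T|\ddot x_t|\,dt$. Hence $\sup_t|\widehat x_t-x_t|\le e^{h\sum_j\Lambda_j}F\le\eta$. ∎

### A.5 Proof of the Overall Convergence

*Proof of Corollary 1.* Uniformly over $\mathcal U$, the loss of one trajectory is bounded in absolute value by
$$
\Psi=\frac1n\sum_{j<n}\Big(B^2+\frac{2B|D_j|}h+\frac{B|D_j|^2}h\Big).
$$
Since $\|D_j\|_4\le CB\sqrt h$, we have $\|\Psi\|_2\le B^Ch^{-1/2}$. Symmetrization and the sub-Gaussian maximal inequality for Rademacher sums give
$$
\mathbb E\max_{u\in\mathcal U}|\mathcal J_N(u)-\mathcal J(u)|\le2\|\Psi\|_2\sqrt{\frac{2\log(2|\mathcal U|)}N}.
$$
By (3), $\mathcal E(\widehat u)^2-\min_{\mathcal U}\mathcal E^2$ is at most twice this maximum. For $C_0$ large, Markov's inequality and the condition on $N$ give $\mathcal E(\widehat u)^2\le2\varepsilon_*^2$ with probability at least $1-\delta$.

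The conditions on $h$ and $r$ give $B^{C_0}(h+r^2)\le2\varepsilon_*$. On the preceding event, $\eta\le4\kappa\varepsilon_*/\delta=r$. Apply Theorem 2 conditionally on the training data. ∎

## Appendix B: Lower-Bound Construction

The planar building block is the classical example of a function whose Laplacian is Lipschitz but whose third derivatives grow logarithmically. A similar singularity produces the hyperbolic flow of Bahouri and Chemin (1994). We couple $k$ such blocks through one shared coordinate. This divides the derivatives of the drift by $\sqrt k$ while preserving the expansion rate of the probability flow.

### B.1 A Periodic System

Fix integers $J,k\ge1$, and put $a=2^{-J}$. Fix a cutoff $\vartheta\in C_c^\infty((-2,2)^2)$ equal to one on $[-1,1]^2$. With the harmonic polynomial $P(x,y)=y^3/3-x^2y$, define
$$
\chi(x,y)=\sum_{j=1}^J8^{-j}(P\vartheta)(2^jx,2^jy),
$$
and extend it with period two in each variable. On $[-a,a]^2$ we have $\chi=JP$. The Laplacians of the summands are nonzero on disjoint square annuli. Hence
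$$
|\nabla\chi|+|\nabla^2\chi|+|\nabla\Delta\chi|\le C,\qquad |\nabla^3\chi|\le CJ,\qquad |\nabla^2\Delta\chi|\le C2^J. \tag{15}
$$

Use coordinates $z=(x,y_1,\dots,y_k)$, and let $\nabla_i^\perp=\mathbf e_{y_i}\partial_x-\mathbf e_x\partial_{y_i}$. Set
$$
\rho=1+\frac\alpha k\sum_i\chi_y(x,y_i),\qquad \psi_i=\frac\alpha{2k}\chi_x(x,y_i),\qquad
v=\frac1\rho\sum_i\nabla_i^\perp\psi_i,\qquad b=v+\tfrac12\nabla\log\rho .
$$
Here $\alpha\in(0,1]$ is an absolute constant chosen so that $|\rho-1|\le1/10$. Then $\rho$ is a probability density with respect to normalized volume on the torus. It is stationary for the drift $b$, because $\nabla\cdot(\rho v)=0$.

The $x$-component of $b$ cancels, and the other components involve only the Laplacian:
$$
b^x=0,\qquad b^{y_i}=\frac{\alpha}{2k\rho}\,\Delta\chi(x,y_i).
$$
By (15), $|\rho b|+|\nabla(\rho b)|\le C/\sqrt k$ and $|\nabla^2(\rho b)|\le C2^J/\sqrt k$. Also $|\nabla\rho|\le C$ and $|\nabla^2\rho|\le CJ$. Therefore
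$$
|\nabla b|\le\frac C{\sqrt k},\qquad |\nabla^2b|\le\frac{C2^J}{\sqrt k}. \tag{16}
$$
On the core cube $[-a,a]^{k+1}$, with $\beta=\alpha J$,
$$
\rho=1+\beta\Big(\frac{|y|^2}k-x^2\Big),\qquad v=\frac\beta\rho\Big(x,-\frac yk\Big),\qquad -\partial_x^2\log\rho\ge\frac{20}{11}\beta. \tag{17}
$$

### B.2 A Perturbation That Preserves the Marginals

Choose a smooth $\zeta$ with values in $[0,1]$, compactly supported in $(-1,1)^{k-1}$ and equal to one on $[-a,a]^{k-1}$. Require its support to have volume at most $2(2a)^{k-1}$. If $k=1$, take $\zeta=1$. Periodically extend
$$
\psi'=-y_1\,\vartheta(x/a,y_1/a)\,\zeta(y_2,\dots,y_k),\qquad \omega=\rho^{-1}\nabla_1^\perp\psi' .
$$
Then $\nabla\cdot(\rho\omega)=0$. The drift $b+\varepsilon\omega$ thus has stationary density $\rho$ and probability velocity $v+\varepsilon\omega$. On the core, $\omega=\mathbf e_x/\rho$. Everywhere $|\omega|\le C$, and its support has normalized volume at most $8a^{k+1}$. Hence
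$$
\|\omega\|_{L^2(\rho)}^2\le Ca^{k+1}. \tag{18}
$$

Fix a horizon $\lambda>0$, and put $\Lambda=\beta\lambda$. Let $\mathcal R(z)$ be the derivative at $\varepsilon=0$ of the time-$\lambda$ flow of $v+\varepsilon\omega$ started from $z$. Consider
$$
E=\big\{|x|<ae^{-10\Lambda/9},\ \max_i|y_i|<a\big\},\qquad \rho(E)\ge0.9\,a^{k+1}e^{-10\Lambda/9}.
$$
In the clock $ds=dt/\rho$, the perturbed trajectory in the core is
$$
x_s^\varepsilon=xe^{\beta s}+\varepsilon\,\frac{e^{\beta s}-1}\beta,\qquad y_s=e^{-\beta s/k}y .
$$
Physical time $\lambda$ corresponds to the clock value $s(\varepsilon)$ defined by
$$
\int_0^{s(\varepsilon)}\rho(x_s^\varepsilon,y_s)\,ds=\lambda .
$$
This value lies in $[10\lambda/11,10\lambda/9]$. For $z\in E$ and small $\varepsilon$, the trajectory therefore stays in the core until physical time $\lambda$.

Differentiate the last identity at $\varepsilon=0$. Since $\partial_x\rho=-2\beta x$, the derivative $s'(0)$ has the sign of $x$. Hence, on $E$,
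$$
\mathcal R^x(z)=\frac{e^{\beta s(0)}-1}\beta+\beta xe^{\beta s(0)}s'(0)\ge\frac{e^{10\Lambda/11}-1}\beta. \tag{19}
$$

### B.3 Passage to Euclidean Space and Rescaling

Let $g_R(z)=\exp(-\sqrt{1+|z|^2/R^2})$. In the definitions of $v$, $b$ and $\omega$, replace $\rho,\psi_i,\psi'$ by $g_R\rho,g_R\psi_i,g_R\psi'$. Then normalize $g_R\rho$ to a probability density on $\mathbb R^{k+1}$.

Both divergence identities remain exact. The drifts are smooth and bounded, with bounded derivatives, so uniqueness for the Fokker–Planck equation makes the new density stationary for all of them.

As $R\to\infty$, every derivative of $\log g_R$ of positive order tends uniformly to zero. The fields thus converge uniformly, with each derivative, to their periodic versions. By Grönwall's inequality, $\mathcal R$ also converges uniformly. Finally, $g_R$ has vanishing relative oscillation on each period cell, so the stationary law modulo $2\mathbb Z^{k+1}$ converges in total variation to the periodic law.

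We may therefore fix $R$ so that (16) and (18) still hold, and so that on a set of probability at least $0.8\,a^{k+1}e^{-10\Lambda/9}$ containing the origin,
$$
|\mathcal R|\ge\frac{e^{10\Lambda/11}-1}{2\beta},\qquad -\partial_x^2\log\rho\ge\beta. \tag{20}
$$

Now replace $X_t$ by $\lambda^{-1/2}X_{\lambda t}$. The noise is unchanged, and each field $f$ becomes $\sqrt\lambda\,f(\sqrt\lambda\,\cdot)$. The response at time one is $\lambda^{-1/2}\mathcal R$, and the log-Hessian is multiplied by $\lambda$. Choose
$$
\lambda=c_1\min\big\{\sqrt k,\ (M^2k\,4^{-J})^{1/3}\big\} \tag{21}
$$
with a sufficiently small absolute constant $c_1\le1$. By (16), the rescaled drift satisfies $|\nabla b|\le1/2$ and $|\nabla^2b|\le M/2$. Thus $b+\varepsilon\omega$ satisfies Assumption 1 for all small $\varepsilon$.

### B.4 Proofs of the Lower Bounds

*Proof of Theorem 3.* Let $p=\log d$, and choose
$$
J=\Big\lceil\tfrac1{16}\log\big(e\max\{1,M^2/\sqrt p\}\big)\Big\rceil,\qquad k=\Big\lfloor\frac p{4J}\Big\rfloor .
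$$
Since $M\le d$, we have $J\le p/4$ for large $d$. Thus $k\ge\max\{1,p/(8J)\}$.

If $M^2\le\sqrt p$, then $J=1$, and (21) gives $\Lambda\ge c(M^2p)^{1/3}$. Otherwise $4^J\le CM^2/\sqrt p$, so $\lambda\ge c\sqrt k$ and $\Lambda\ge cJ\sqrt k\ge c\sqrt{pJ}$. In both cases,
$$
c\Gamma\le\Lambda\le Jk\le p/4 .
$$
By (5), $\Lambda$ tends to infinity with $d$, uniformly in $M$.

Take $m=\lceil4a^{-(k+1)}e^{10\Lambda/9}\rceil$ independent copies of the rescaled system. Since $J(k+1)\le p/2$,
$$
m\le5\exp\Big(\frac{p\log2}2+\frac{5p}{18}\Big)\le5d^{2/3}.
$$
Hence $m(k+1)\le d$ for large $d$. Fill the remaining coordinates with independent stationary Ornstein–Uhlenbeck processes with drift $-x/2$. Their probability velocity is zero.

Assumption 1 is preserved under products, with the same $M$. Assumption 2 holds by stationarity, with a common $B$ for all small perturbations.

Perturb every copy by its field $\omega$. By (18), the combined perturbation has $L^2$ norm at most $C\sqrt\lambda\,e^{5\Lambda/9}$. Normalize it to have norm one, and let $b^\varepsilon$ be the product drift plus $\varepsilon$ times this normalized field. Then $\|v^\varepsilon-v^0\|_{L^2(\rho)}=\varepsilon$.

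With probability at least $1-e^{-3.2}>0.9$, some copy starts in the rescaled set on which (20) holds. On this event, $\lambda_{\max}(-\nabla^2\log\rho(X))\ge\Lambda$, and for large $d$,
$$
\Big|\partial_\varepsilon\Phi_1^\varepsilon(X)\big|_{\varepsilon=0}\Big|\ge\frac c\Lambda\big(e^{10\Lambda/11}-1\big)e^{-5\Lambda/9}\ge2e^{\Lambda/4},
$$
because $10/11-5/9>1/4$. The difference quotients converge pointwise to this derivative. For all sufficiently small $\varepsilon$, we therefore have $|\Phi_1^\varepsilon(X)-\Phi_1^0(X)|\ge e^{\Lambda/4}\varepsilon$ with probability at least $3/4$. Since $\Lambda\ge c\Gamma$, the theorem follows. ∎

*Proof of Proposition 1.* Use a single copy with $k=d-1$, $J=1$ and $M=1$. Then (21) gives $\Lambda\ge cd^{1/3}$. The log-Hessian bound follows from (20) at the origin.

Each $\psi_i$ and its gradient vanish at the origin. Multiplication by $g_R$ therefore changes neither $v(0)=0$ nor $\nabla v(0)$. By (17), the rescaled Jacobian $\nabla v(0)$ has eigenvalue $\Lambda$. Hence $\|\nabla\Phi_1(0)\|=\|e^{\nabla v(0)}\|\ge e^\Lambda$. ∎
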